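\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\Hs}{\overline{\mathcal H}^*}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\dist}{\operatorname{dist}}

\title{Group Lasso Does Not Find Minimal Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group penalties are a standard tool for removing hidden nodes from an oversized neural network.
Ho and Dinh proved that Adaptive group Lasso recovers the minimal $\tanh$ network when there is one hidden layer, and proposed extending the theorem to deep networks.
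We show that the extension is already false for two hidden layers, because copying a node can lower the penalty.
For a typical target with two layers of width $m$ and standard normal parameters, the large-sample limit of group Lasso has $(C_d+o(1))m^{7/5}$ nodes, with an explicit constant.
On the same target, Adaptive group Lasso with exponent $\gamma\le 2$ fails for every value of its regularizing parameter.
A single network with seven hidden nodes defeats all exponents.
More generally, a penalty that sums a concave function of a symmetric norm over the nodes is consistent for all deep targets if and only if the norm is $\ell_1$ or the penalty counts nodes.
For the group bridge penalty, we bound the number of surplus nodes with the best possible leading constant.
\end{abstract}

\clearpage
\section{Introduction}

The number of hidden nodes governs both the cost of a neural network and its tendency to overfit.
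The destructive technique chooses this number by training a network that is too large, with a penalty that drives whole nodes to zero.
Group Lasso is the usual penalty, and it is mostly applied to deep networks \cite{murray,alvarez,scardapane}.

Ho and Dinh \cite{ho} gave this technique a theoretical guarantee for $\tanh$ networks with one hidden layer.
They put all parameters attached to a node in one group.
They proved that group Lasso converges to a minimal network and that a second, adaptive step selects exactly the right number of nodes.
Deep networks were left for future work.
An extension looks plausible: minimal deep $\tanh$ networks are identifiable \cite{vlacic}, and the same two-step method selects input features consistently at every depth \cite{dinh}.

The proof in \cite{ho} rests on the fact that, among the networks computing a given function, the minimal ones have the smallest penalty.
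This fact is special to one hidden layer.
Replace a node by $k$ copies, each carrying $1/k$ of its outgoing weights.
The function is unchanged and the copies cost more than the original.
However, a weight $a$ now contributes $a^2/k$ instead of $a^2$ to the squared norm of the node it enters.
If that node is penalized too, the saving can exceed the cost.

In this paper, we determine the size of this effect and the penalties that avoid it.
\begin{itemize}
\item With two hidden layers, Adaptive group Lasso may keep the entire first layer when the target has only two hidden nodes. One target with seven nodes defeats every exponent $\gamma$. For large square networks with $\pm1$ weights between the hidden layers, consistency holds exactly when $\gamma\ge5$ (Theorem \ref{thm:flat}).
\item The failure is typical. The simulation in \cite{ho} uses standard normal parameters and $\gamma=2$. With two hidden layers of large width $m$ drawn in this way, group Lasso keeps order $m^{7/5}$ nodes, and no tuning of the adaptive step recovers the target (Theorem \ref{thm:gauss}).
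\item Changing the norm of the groups, or applying a concave function to it, restores consistency only for the $\ell_1$ norm and for the node count (Theorem \ref{thm:all}).
\item Raising the group norms to a power $q<1$ limits the surplus to about $(q/(2-2q))^{2/(2-q)}$ nodes per node of the next layer, and this constant is sharp (Theorem \ref{thm:bridge}).
\end{itemize}

\paragraph{Related work:}
Sussmann \cite{sussmann} characterized minimal $\tanh$ networks with one hidden layer, and Rynkiewicz \cite{rynkiewicz} selected their size by an information criterion.
Deep $\tanh$ networks were identified by Fefferman \cite{fefferman} under genericity conditions and by Vla\v{c}i\'c and B\"olcskei \cite{vlacic} in general.
Selection guarantees for other estimators, under different assumptions, appear in \cite{li,tan}.
Splitting a node is a classical operation \cite{fukumizu}.
The idea that it can lower a group norm comes from Neyshabur, Tomioka and Srebro \cite{neyshabur}, who used it to prove capacity lower bounds for ReLU networks under $\ell_{p,q}$ constraints with $1/p+1/q<1$.
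That range excludes group Lasso, and their work does not concern model selection.
Redundant copies of a representation have also been observed experimentally in wide regularized networks \cite{doimo}.
The group bridge penalty is due to Huang et al.\ \cite{huang}, and concave penalties for shallow networks are studied in \cite{pieper}.
We know of no earlier proof that these methods are inconsistent for the size of a deep network, and no earlier count of the surplus nodes.

\section{Mathematical framework}

A network with $D$ hidden layers and parameter $\alpha=(A^\ell,b^\ell)_{\ell=1}^{D+1}$ computes
\[
g^0(x)=x\in\mathbb R^d,\qquad g^\ell=\tanh(A^\ell g^{\ell-1}+b^\ell),\qquad f_\alpha=A^{D+1}g^D+b^{D+1}\in\mathbb R .
\]
For a hidden node $i$, let $p_i$ be the vector of its incoming weights and its bias, and let $o_i$ be the vector of its outgoing weights.
As in \cite{ho}, its group is $w_i=(p_i,o_i)$, and $i$ is a \emph{zero node} if $w_i=0$.
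We identify deleting a node with making it a zero node.
The norm $\|\cdot\|$ is Euclidean.
Flipping the sign of some $w_i$ or interchanging two nodes of a layer does not change $f_\alpha$, and we call compositions of these operations \emph{symmetries}.

A network is \emph{minimal} if no network of the same depth with fewer hidden nodes computes the same function.
It is \emph{regular} if none of the following reductions applies.
\begin{enumerate}
\item[(R1)] If $o_i=0$, remove $i$.
\item[(R2)] If the incoming weights of $i$ vanish and its bias is $b$, add $\tanh(b)\,o_i$ to the biases of the next layer and remove $i$.
\item[(R3)] If $p_i=\pm p_k\neq0$ for distinct nodes of one layer, add $\pm o_i$ to $o_k$ and remove $i$.
\end{enumerate}
A reduction preserves $f_\alpha$ and the function computed by each remaining node.
We use the identifiability theorem of \cite{vlacic}; see \cite[Definition 1.2]{grohs} for this explicit form of regularity.

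\begin{Lemma}[Vla\v{c}i\'c and B\"olcskei]
Two regular networks that compute the same function have the same widths and differ by a symmetry.
\label{lem:vb}
\end{Lemma}

Consequently, a network computing a non-constant function is minimal if and only if it is regular.
For given widths, the minimal networks form an open dense set.

The data are i.i.d.\ pairs with $Y_k=f_{\alpha^*}(X_k)+\epsilon_k$, where $\epsilon_k\sim\mc N(0,\sigma^2)$ is independent of $X_k$.
The \emph{target} $\alpha^*$ is minimal and non-constant, with widths $H^*_1,\dots,H^*_D$ and $H^*=\sum_\ell H^*_\ell$ hidden nodes.
We train over the set $\mc H$ of networks with widths $H_1,\dots,H_D$ and all parameters in $[-W,W]$.
The empirical and expected squared errors are $R_n$ and $R$.

\begin{Assumption}
We have $H_\ell\ge H_\ell^*$ for all $\ell$, and the parameters of $\alpha^*$ lie in $[-W,W]$.
The support of $X$ is bounded and has non-empty interior.
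The regularizing parameter $\zeta_n$ below satisfies $\zeta_n\to0$ and $\sqrt n\,\zeta_n\to\infty$.
\end{Assumption}

This allows every sequence $\zeta_n$ allowed in \cite{ho}.
Let $\mc Q=\{\alpha\in\mc H:f_\alpha=f_{\alpha^*}\}$.
By analyticity, $\mc Q$ is the set where $R$ attains its minimum $\sigma^2$.
Let $\Hs$ consist of the members of $\mc Q$ with exactly $H^*$ non-zero nodes.
Up to symmetry, these are $\alpha^*$ padded with zero nodes.
Define
\[
L(\alpha)=\sum_i\|w_i(\alpha)\|,\qquad M_\beta(\alpha)=\sum_i\frac{\|w_i(\alpha)\|}{\|w_i(\beta)\|^\gamma},
\]
where $\gamma>0$, $0/0=0$, and $x/0=\infty$ for $x>0$.
The method of \cite{ho} has two steps.
\begin{itemize}
\item Step 1: the group Lasso estimator $\hat\alpha^{GL}_n$ minimizes $R_n+\zeta_nL$ over $\mc H$.
\item Step 2: the Adaptive group Lasso estimator $\hat\alpha_n$ minimizes $R_n+\lambda_nM_{\hat\alpha_n^{GL}}$ over $\mc H$.
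\end{itemize}
An estimator is \emph{consistent} if its distance to $\Hs$ tends to zero in probability.
It is \emph{model selection consistent} if, in addition, it has $H^*$ non-zero nodes with probability tending to one.
We will establish a strong form of failure.

\begin{Definition}
Adaptive group Lasso \emph{misses} the target if there is $\eta>0$ such that the following holds with probability tending to one.
For all $\lambda_n>0$ simultaneously, every minimizer in Step 2 has more than $H^*$ non-zero nodes or has risk above $\sigma^2+\eta$.
\end{Definition}

In that case no choice of $\lambda_n$, whether by AIC, cross-validation or an oracle, is model selection consistent.

We now describe the networks $\beta\in\mc Q$.
A node of $\beta$ is a \emph{copy} of a target node in the same layer if the two compute the same function up to sign.
We flip signs so that the functions are equal.
A node is \emph{constant} if it computes a constant, and \emph{foreign} if it is neither constant nor a copy.

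\begin{Lemma}
Let $\beta\in\mc Q$.
\begin{enumerate}
\item[(i)] Let $j$ be the output, or a copy outside the first layer. The weights entering $j$ from the copies of a target node add up to the corresponding target weight. The bias of $j$ and the contributions of constant nodes add up to the target bias.
\item[(ii)] Every target node has a copy, and deleting all foreign nodes does not change $f_\beta$.
\end{enumerate}
\label{lem:copies}
\end{Lemma}

\begin{proof}
Take non-constant functions $g_1,\dots,g_k$ computed in layer $\ell$ of $\beta$ or $\alpha^*$, no two equal up to sign.
We claim that $1,g_1,\dots,g_k$ are linearly independent.
Otherwise, after discarding some of them, $\theta_0+\sum_i\theta_ig_i=0$ with $\theta_1,\dots,\theta_k\ne0$.
Put the first $\ell-1$ layers of the two networks side by side, take these $k$ nodes as the last hidden layer, and take the $\theta_i$ as output parameters.
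No reduction removes any of the $k$ nodes, so reducing gives a regular network that computes zero.
Doubling its output parameters gives another one, which contradicts Lemma \ref{lem:vb}.

The argument of $\tanh$ at a copy equals the argument at its target node, and the argument at a constant node is constant.
Comparing coefficients at these nodes and at the output proves (i).
It also shows that the foreign nodes contribute zero in total to each of them.
By induction from the first layer, deleting the foreign nodes changes none of these functions.
Finally, each target node has a non-zero outgoing weight, so (i) gives it a copy by induction from the last layer.
\end{proof}

To \emph{split} a first-layer node into $k$ copies is to replace it, together with $k-1$ zero nodes, by $k$ nodes with group $(p_i,o_i/k)$.
A \emph{splitting} of a network is obtained by splitting some first-layer nodes and applying a symmetry.
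It preserves the function and the bound $W$.

When $D=2$, we write the target as
\[
f_{\alpha^*}(x)=c_0+\sum_{j=1}^m v_j\tanh\Big(c_j+\sum_{i=1}^hA_{ji}\tanh(u_i\cdot x+b_i)\Big),
\]
and put
\[
c=(c_1,\dots,c_m),\quad \rho_i=\|(u_i,b_i)\|,\quad a_i^2=\sum_jA_{ji}^2,\quad F_i(k)=\sqrt{k^2\rho_i^2+a_i^2}.
\]
Thus $F_i(k)$ is the total norm of the copies when node $i$ is split into $k$.
Let $L_\tau$ be the penalty $L$ with its second-layer terms multiplied by $\tau>0$.

\begin{Lemma}
Let $D=2$ and let $\beta$ minimize $L_\tau$ over $\mc Q$.
\begin{enumerate}
\item[(i)] The non-zero nodes of the second layer are one copy of each target node.
\item[(ii)] The first layer consists of constant nodes and $K_i\ge1$ copies of each target node $i$, each with outgoing weights $A_{ji}/K_i$.
\item[(iii)] The norm $r_j$ of the copy of second-layer node $j$ satisfies
\[
r_j^2=\sum_i\frac{A_{ji}^2}{K_i}+s_j^2,\qquad v_j^2\le s_j^2\le v_j^2+c_j^2 .
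\]
\item[(iv)] The constant nodes have total norm at most $\tau\|c\|_1$. At most $\tau^2\|c\|_1\|c\|/r_{\min}$ of them are non-zero, where $r_{\min}=\min_jr_j$.
\end{enumerate}
\label{lem:two}
\end{Lemma}

\begin{proof}
Deleting foreign nodes would lower the penalty, so there are none.
The same holds for non-zero constant nodes of the second layer, which can all be absorbed into the output bias.
If a second-layer node had several copies, we could give the output weight $v_j$ to one and delete the others.
By the triangle inequality this lowers the penalty, strictly because copies have $p\neq0$.
This proves (i).

A first-layer copy of $i$ has $p=(u_i,b_i)$.
Replace the outgoing vectors of these copies by their average.
No second-layer norm increases, and $o\mapsto(\rho_i^2+\|o\|^2)^{1/2}$ is strictly convex.
The vectors were therefore already equal, and Lemma \ref{lem:copies} gives (ii).

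In (iii), $s_j^2-v_j^2$ is the sum of the squares of the bias $\tilde c_j$ of the copy and of its weights from constant nodes.
If this exceeded $c_j^2$, resetting the bias to $c_j$ and those weights to zero would lower the penalty.

Deleting all constant nodes and resetting all these biases raises each $r_j$ by at most $|c_j|$, which gives the first claim of (iv).
The bias $\tilde c_j$ and the contributions of the constant nodes to $j$ have a common sign, since two terms of opposite sign could both be shrunk.
Their partial sums are therefore bounded by $|c_j|$, so applying (R2) to one constant node, with bias $b$ and group $w=(p,o)$, stays in $\mc H$.
This raises $r_j^2$ by
\[
(\tilde c_j+o_j\tanh b)^2-\tilde c_j^2-o_j^2\le2|b|\,|o_j|\,|c_j| .
\]
Optimality gives $\|w\|\le\tau\sum_j|b||o_j||c_j|/r_j\le\tau\|w\|^2\|c\|/r_{\min}$.
So a non-zero constant node has norm at least $r_{\min}/(\tau\|c\|)$, and the count follows.
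\end{proof}

\section{Asymptotic properties of the destructive technique}

\subsection{Properties of the limits}

For a penalty $P$, define
\[
\mc Q_P=\argmin_{\mc Q}P,\qquad\text{and let}\qquad \mc Q_\gamma=\bigcup_{\beta\in\mc Q_L}\argmin_{\mc Q}M_\beta .
\]
These sets contain the large-sample limits of the estimators.

\begin{Lemma}
\begin{enumerate}
\item[(i)] If $P:\mc H\to[0,\infty)$ is lower semicontinuous, the distance from any minimizer of $R_n+\zeta_nP$ to $\mc Q_P$ tends to zero in probability.
\item[(ii)] If $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$, then $\dist(\hat\alpha_n,\mc Q_\gamma)\to0$ in probability.
\item[(iii)] Suppose that for each $\beta\in\mc Q_L$ some splitting $\alpha'\in\mc H$ of the target has $M_\beta(\alpha')<\min_{\Hs}M_\beta$. Then Adaptive group Lasso misses the target.
\end{enumerate}
\label{lem:limit}
\end{Lemma}

\begin{proof}
The squared loss is Lipschitz in $\alpha\in\mc H$ with a square-integrable constant.
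Hence $e_n=\sup_{\mc H}|R_n-R|=O_P(n^{-1/2})$ by \cite[Example 19.7]{vdv}.
Passing to subsequences, we may assume that $e_n/\zeta_n\to0$ almost surely, and in (ii) also that $e_n/\lambda_n\to0$.

(i) A minimizer $\alpha_n$ and any $\alpha'\in\mc Q$ satisfy
\begin{equation}
R(\alpha_n)-\sigma^2+\zeta_nP(\alpha_n)\le2e_n+\zeta_nP(\alpha').
\label{eq:basic}
\end{equation}
So $R(\alpha_n)\to\sigma^2$ and $\limsup P(\alpha_n)\le P(\alpha')$.
Every limit point in the compact set $\mc H$ thus lies in $\mc Q_P$.

(ii) Take a subsequence along which $\hat\alpha^{GL}_n\to\beta\in\mc Q_L$ and $\hat\alpha_n\to\alpha$.
The map $(\beta,\alpha)\mapsto M_\beta(\alpha)$ is lower semicontinuous.
If $M_\beta(\alpha')<\infty$, as holds for $\alpha'=\beta$, then $M_{\hat\alpha_n^{GL}}(\alpha')\to M_\beta(\alpha')$.
The analogue of \eqref{eq:basic} now shows that $\alpha$ minimizes $M_\beta$ over $\mc Q$.

(iii) A minimizer in Step 2 has the smallest penalty among the networks in $\mc H$ computing its own function, whatever $\lambda_n$ is.
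By (i), it suffices to exclude sequences $\beta_k\to\beta\in\mc Q_L$ and $\alpha_k\to\alpha$ such that $\alpha_k$ has this property for $M_{\beta_k}$, has at most $H^*$ non-zero nodes, and has $R(\alpha_k)\to\sigma^2$.
For such sequences $\alpha\in\Hs$, and $\alpha_k$ eventually has the same zero nodes as $\alpha$.
Let $S$ be the splitting that takes $\alpha$ to $\alpha'$.
Then $S\alpha_k\in\mc H$ computes $f_{\alpha_k}$ and vanishes at the zero nodes of $\beta$.
Hence
\[
\lim M_{\beta_k}(S\alpha_k)=M_\beta(\alpha')<M_\beta(\alpha)\le\liminf M_{\beta_k}(\alpha_k),
\]
a contradiction.
\end{proof}

The same semicontinuity shows that $\mc Q_P$ and $\mc Q_\gamma$ are compact.
A non-zero node stays non-zero under small perturbations.
Any lower bound on the number of non-zero nodes throughout one of these sets therefore holds for the corresponding estimator in (i) or (ii), with probability tending to one.

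\subsection{Model selection inconsistency of Adaptive group Lasso}

In this subsection $D=2$.
We begin with targets for which both steps can be solved exactly.
Call a minimal target \emph{flat} if
\[
\rho_i=\rho,\qquad A_{ji}=\pm1,\qquad c_j=0,\qquad |v_j|=s\qquad(1\le i\le h,\ 1\le j\le m).
\]
Flat targets exist for all $\rho,s>0$ and $m\le2^{h-1}$, since the rows of $A$ can then be chosen distinct up to sign.

\begin{Theorem}
For the following flat targets, each network in $\mc Q_\gamma$ is obtained by splitting all first-layer nodes into a common number $K'$ of copies.
\begin{enumerate}
\item[(a)] If $h=m=s=1$, $H_1\ge2$ and $\rho\le(2H_1)^{-2-\gamma/2}$, then $K'=H_1$.
\item[(b)] If $h=3$, $m=4$, $\rho=1$, $s=1/2$ and $H_1\ge6$, then $K'=2$ for every $\gamma>0$.
\item[(c)] Let $h=m$, $\rho=s=1$ and $H_1\ge m^{3/2}$. Fix $\gamma$ and let $m\to\infty$. If $\gamma<5$, then
\[
K'=(1+o(1))\,(m/2)^{2(5-\gamma)/25}.
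\]
If $\gamma\ge5$, then $K'=1$ for all large $m$.
\end{enumerate}
Adaptive group Lasso misses the target in (a), in (b), and in (c) for $\gamma<5$ and large $m$.
\label{thm:flat}
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:two}, a minimizer of $L_\tau$ is a splitting of the target, with multiplicities $K_i$.
Concavity of the square root gives
\begin{equation}
L_\tau=\sum_i\sqrt{K_i^2\rho^2+m}+\tau m\Big(s^2+\sum_i\frac1{K_i}\Big)^{1/2}\ \ge\ \sum_iG_\tau(K_i),
\label{eq:flat}
\end{equation}
where
\[
G_\tau(k)=\sqrt{k^2\rho^2+m}+\frac{\tau m}{h}\sqrt{s^2+h/k}.
\]
Equality holds exactly when the $K_i$ are equal.
So if the layer has room for $h$ times an integer minimizer of $G_\tau$, all $K_i$ equal one such minimizer.

Suppose that $\beta\in\mc Q_L$ has all $K_i=K$.
Its non-zero nodes have norm $t=(\rho^2+m/K^2)^{1/2}$ in the first layer and $r=(s^2+h/K)^{1/2}$ in the second.
Minimizing $M_\beta$ is then the same as minimizing $L_\tau$ with
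\[
\tau=(t/r)^\gamma
\]
over networks of widths $(hK,m)$.

(a) For $1\le k<H_1$,
\[
G_\tau(k)-G_\tau(H_1)\ge\frac{\tau}{2\sqrt2\,H_1^2}-\frac{H_1^2\rho^2}{2},
\]
which is positive whenever $\tau\ge(2H_1)^{-\gamma}$.
Taking $\tau=1$ gives $K=H_1$.
Then $t\ge1/H_1$ and $r\le\sqrt2$, so $K'=H_1$ as well.

(b) We have $G_1(1)>4.63$, $G_1(2)<4.60$, and $G_1(k)>5$ for $k\ge3$.
Hence $K=2$, $t^2=2$, $r^2=7/4$ and $\tau>1$.
Write
\[
L_\tau=L_1+4(\tau-1)\Big(\frac14+\sum_i\frac1{K_i}\Big)^{1/2}.
\]
Subject to $K_1+K_2+K_3\le6$, both terms are minimized at $(2,2,2)$, the first uniquely.

(c) The function $G_\tau$ is strictly convex on $(0,\infty)$, and its real minimizer $k$ solves
\[
4k^5(k+m)=\tau^2m^2(k^2+m).
\]
For $\tau\le1$ we have $G_\tau'(m^{2/5})>0$.
Thus $k\le m^{2/5}$, and the equation gives $k=(1+o(1))(\tau m/2)^{2/5}$ uniformly in $\tau\le1$.
Integer minimizers lie within distance one of $k$.
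It follows that $K\sim(m/2)^{2/5}$ and $(t/r)^2\sim1/K$.
In the second step $\tau\sim K^{-\gamma/2}$, so $k\sim K^{1-\gamma/5}=o(K)$ and there is enough room.
This settles $\gamma\ne5$.
For $\gamma=5$ we have $\tau\sim2/m$, so $\sqrt m\,(G_\tau(2)-G_\tau(1))\to\sqrt2-1/2>0$ and $K'=1$.

The last assertion follows from Lemma \ref{lem:limit}(iii).
\end{proof}

In (a) and (b) we have $\mc Q_\gamma\subset\mc Q_L$.
The proof of Lemma \ref{lem:limit}(ii) uses only that the initial estimator approaches $\mc Q_L$, so repeating the adaptive step any fixed number of times does not help.

The surplus also persists near these targets, for fixed $\gamma$ and $\mc H$.
Indeed, let targets $\alpha_k^*$ tend to $\alpha^*$, and apply to $\alpha_k^*$ the splittings that are optimal for $\alpha^*$.
The comparison in the proof of Lemma \ref{lem:limit} shows that limit points of the sets $\mc Q_L$ and $\mc Q_\gamma$ of $\alpha^*_k$ lie in those of $\alpha^*$.

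Next, we turn to random targets.
Let
\[
\mu_\pm=E\big[(\chi^2_{d+1})^{\pm1/3}\big],\qquad C_d=\mu_-\,(4\mu_+)^{-1/5}.
\]

\begin{Theorem}
Fix $d$, let $h=m$, and draw all parameters of the target independently from $\mc N(0,1)$.
With probability tending to one as $m\to\infty$, the following hold for every $\mc H$ with $H_1\ge m^{3/2}$.
\begin{enumerate}
\item[(i)] Every network in $\mc Q_L$ has $(C_d+o(1))\,m^{7/5}$ non-zero nodes.
\item[(ii)] Adaptive group Lasso misses the target for every $\gamma\in(0,2]$.
\end{enumerate}
\label{thm:gauss}
\end{Theorem}

\begin{proof}
Constants $C$, and those implied by $O(\cdot)$, depend only on $d$.
All estimates are uniform in the node indices and in $\beta\in\mc Q_L$.
The target is almost surely minimal, and the following hold with probability tending to one.
\begin{enumerate}
\item[(E1)] $a_i^2=(1+o(1))m$ and $\sum_jA_{ji}^4\le4m$ for all $i$. Also $\sum_iA_{ji}^2+v_j^2+c_j^2\le4m$ and $\sum_i|A_{ji}|\rho_i^{1/2}\ge m/C$ for all $j$.
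\item[(E2)] $\|c\|_1\le m$, $\sum_j(v_j^2+c_j^2)^2\le Cm$, and $m^{-1}\sum_i\rho_i^\nu=E\rho_1^\nu+o(1)$ for $\nu=-\frac23,\frac12,\frac23,\frac43$.
\item[(E3)] The matrix $B=(A_{ji}^2-1)$ has operator norm at most $3\sqrt m$.
\item[(E4)] No $\rho_i^2$ exceeds $3\log m$, at most $m^{0.56}$ exceed $0.9\log m$, and at least $m^{0.7}$ exceed $0.5\log m$. Every subinterval of $[1,\log m]$ of length $m^{-2/5}$ contains some $\rho_i^2$.
\end{enumerate}
Here (E1) follows from fourth-moment bounds for i.i.d.\ sums and a union bound, and (E2) is the law of large numbers.
For (E3), an $m\times m$ matrix of i.i.d.\ centered entries with variance $2$ and finite fourth moment has norm $(2\sqrt2+o(1))\sqrt m$ \cite{yin}.
For (E4), note that $\Pr(\rho_i^2>x\log m)=m^{-x/2+o(1)}$.
Moreover, the density of $\rho_i^2$ is at least $m^{-1/2}/C$ on $[1,\log m]$, so a given subinterval of length $m^{-2/5}/2$ is empty with probability at most $\exp(-m^{1/10}/C)$.

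Fix $\beta\in\mc Q_L$, use the notation of Lemma \ref{lem:two}, and set
\[
x=(1/K_i)_{i\le m},\qquad r^2=\sum_i\frac1{K_i},\qquad J_i=\sum_j\frac{A_{ji}^2}{2r_j}.
\]

\emph{Step 1: the second layer.}
We have $\sum_iK_i\rho_i\le L(\beta)\le L(\alpha^*)\le Cm^{3/2}$.
By the Cauchy--Schwarz inequality,
\[
r_j^2\ge\frac{(\sum_i|A_{ji}|\rho_i^{1/2})^2}{\sum_iK_i\rho_i}\ge\frac{\sqrt m}{C},
\qquad\text{and likewise}\quad r^2\ge\frac{\sqrt m}{C}.
\]
By Lemma \ref{lem:two}(iv), there are $O(m^{5/4})$ non-zero constant nodes.
Since $r_j^2-r^2=(Bx)_j+s_j^2$,
\begin{equation}
\Big(\sum_j(r_j^2-r^2)^2\Big)^{1/2}\le C\sqrt m\,(\|x\|+1).
\label{eq:rows}
\end{equation}
Using $|1/r_j-1/r|\le|r_j^2-r^2|/(r^2r_{\min})$, Cauchy--Schwarz and (E1), we obtain
\begin{equation}
J_i=\frac{a_i^2}{2r}\,(1+O(\varepsilon)),\qquad \varepsilon=\frac{\|x\|+1}{r\,r_{\min}}.
\label{eq:J}
\end{equation}
Because $\|x\|\le r$, we have $\varepsilon=O(m^{-1/4})$.

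\emph{Step 2: the number of copies.}
Let $\Phi_i(k)=F_i(k)+J_i/k$.
By concavity of the square root, changing $K_i$ to $k$ changes $L$ by at most $\Phi_i(k)-\Phi_i(K_i)$.
The function $\Phi_i$ is strictly convex; let $k_i>0$ be its real minimizer.
Optimality of $\beta$ gives $K_i<k_i+1$.
If the first layer has a zero node, it also gives $K_i>k_i-1$.

The minimizer solves
\begin{equation}
k_i^3\rho_i^2=J_iF_i(k_i).
\label{eq:k}
\end{equation}
With $z=k_i\rho_i/a_i$, this reads $z^3/\sqrt{1+z^2}=\rho_iJ_i/a_i^2$.
The right side is $O(\rho_i/r)=o(1)$, so $z=o(1)$ and
\[
k_i=(1+o(1))\sqrt m\,(2r\rho_i^2)^{-1/3}.
\]
Therefore $\sum_iK_i=O(m^{17/12})$.
Together with the bound on constant nodes, this shows that the first layer has a zero node, and so $|K_i-k_i|<1$.
As $r\le\sqrt m$, all $k_i$ tend to infinity.
Summing $1/K_i$ gives $r^2=(1+o(1))\mu_+\sqrt m\,(2r)^{1/3}$.
Hence
\begin{equation}
(2r)^{1/3}\sim(4\mu_+)^{1/5}m^{1/10},\qquad K_i\sim(4\mu_+)^{-1/5}m^{2/5}\rho_i^{-2/3}.
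\label{eq:K}
\end{equation}
Summing over $i$ proves (i), since the other non-zero nodes number $O(m^{5/4})$.

\emph{Step 3: the adaptive weights.}
The adaptive step may move nodes to the positions with the smallest weights.
We show that a position almost as cheap as the $m$-th cheapest always remains free.
Put $\delta=m^{-2/5}(\log m)^{1/3}$.
By \eqref{eq:K}, $1/K_i=O(\delta)$ and $\|x\|=O(m^{1/10})$.
Thus $\varepsilon=O(m^{-9/20})=O(\delta)$, and \eqref{eq:rows} gives $r_j\le Cr$.

A copy of $i$ in $\beta$ has norm $t_i=F_i(K_i)/K_i=(1+O(\delta))\,\tilde t_i$, where $\tilde t_i=F_i(k_i)/k_i$.
Equation \eqref{eq:k} implies $\tilde t_i(\tilde t_i^2-\rho_i^2)=\rho_i^2a_i^2/J_i$.
Combining this with \eqref{eq:J},
\begin{equation}
\Psi(t_i)=(1+O(\delta))\,\rho_i^2,\qquad\text{where }\Psi(t)=\frac{t^3}{t+2r}.
\label{eq:psi}
\end{equation}

Let $t$ be the $m$-th largest norm in the first layer of $\beta$, and let $y=\Psi(t)$.
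The target nodes with $\rho_i^2>0.5\log m$ have at least $m^{0.7}/(C\delta)>m$ copies in total.
So $y\ge\frac13\log m$, and $t^3\ge2ry$ gives
\begin{equation}
(t/r)^2\ge m^{-2/5}(\log m)^{2/3}/C .
\label{eq:tr}
\end{equation}
In particular $t\to\infty$, so at most $\|c\|_1/t=o(m)$ constant nodes have norm at least $t$.
The target nodes with $\rho_i^2>0.9\log m$ have $O(m^{0.96})$ copies.
Hence $y\le\log m$, which also implies $t\le r$.

By (E4), for any large constant $C'$ some $\rho_i^2$ lies within $m^{-2/5}$ below $(1-C'\delta)y$.
By \eqref{eq:psi}, this $i$ satisfies $(1-O(\delta))y\le\Psi(t_i)<y$.
Since $\Psi(t)/t^2$ is increasing,
\[
(1-O(\delta))\,t\le t_i<t .
\]

\emph{Step 4: a profitable split.}
Let $\alpha$ minimize $M_\beta$ over $\Hs$.
Its first layer occupies $m$ positions with the largest norms in $\beta$.
So some target node $l$ sits at a position of norm $t$, and a position of norm $t_i$ is free.
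Split $l$ into two copies at these positions.
Since $F_l(2)=(1+O(\delta))F_l(1)$, the first-layer part of $M_\beta$ rises by
\[
\tfrac12(t^{-\gamma}+t_i^{-\gamma})F_l(2)-t^{-\gamma}F_l(1)\le C\delta\sqrt m\;t^{-\gamma}.
\]
The squared norm of second-layer node $j$, which is at most $4m$, falls by $A_{jl}^2/2$.
Its norm thus falls by at least $A_{jl}^2/(8\sqrt m)$, and its adaptive weight is at least $(Cr)^{-\gamma}$.
The second-layer part of $M_\beta$ therefore falls by at least $\sqrt m\,r^{-\gamma}/C$.
For $\gamma\le2$, \eqref{eq:tr} shows that the ratio of this saving to the bound on the cost is at least
\[
\frac{(t/r)^2}{C\delta}\ge\frac{(\log m)^{1/3}}{C}\to\infty .
\]
Lemma \ref{lem:limit}(iii) completes the proof.
\end{proof}

\subsection{Consistency of other group penalties}

We now ask whether a different penalty on the same groups can do better.
Consider
\[
P(\alpha)=\sum_i\phi(\|w_i\|_\star).
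\]
Here $\|\cdot\|_\star$ is a norm on finitely supported sequences that is invariant under permutations and sign changes, normalized by $\|(1)\|_\star=1$.
The function $\phi$ is concave and non-decreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi>0$ elsewhere.
It may jump at zero.
This family contains group Lasso, sparse group Lasso, $\ell_\infty$ groups, group bridge, and logarithmic and capped penalties of fixed shape.

\begin{Theorem}
Let $D\ge2$.
The minimizer of $R_n+\zeta_nP$ is consistent for every target and every $\mc H$ if and only if $\|\cdot\|_\star$ is the $\ell_1$ norm or $\phi$ is constant on $(0,\infty)$.

In all other cases there are an integer $K$ and a non-empty open set of minimal networks with the following property.
If $H_1\ge K$, no member of this set, padded with zero nodes, minimizes $R_n+\zeta P$ for any data set or any $\zeta>0$.
\label{thm:all}
\end{Theorem}

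\begin{proof}
For sufficiency, by Lemma \ref{lem:limit}(i) we need only show that $\mc Q_P=\Hs$.
This is immediate if $\phi$ is constant on $(0,\infty)$.
For the $\ell_1$ norm, we claim that a reduction which removes a non-zero node lowers $P$ strictly.
No norm in an adjacent layer increases, by the triangle inequality.
This settles (R1) and (R2).
In (R3) we may assume $\|w_i\|_1\le\|w_k\|_1$.
Since $\phi(t)/t$ is non-increasing, the penalty of $k$ rises by at most
\[
\frac{\phi(\|w_k\|_1)}{\|w_k\|_1}\|o_i\|_1\le\frac{\phi(\|w_i\|_1)}{\|w_i\|_1}\|o_i\|_1<\phi(\|w_i\|_1),
\]
which proves the claim.
Any $\beta\in\mc Q\setminus\Hs$ reduces to $\alpha^*$, up to symmetry, by a sequence containing such a reduction.
Hence $P(\beta)>P(\alpha^*)$.

Now suppose that neither condition holds.
Let $\mathbf 1_k$ be the vector of $k$ ones.
If $\|\mathbf 1_k\|_\star=k$ for all $k$, averaging $(|x_1|,\dots,|x_k|)$ over permutations gives $\|x\|_\star\ge\|x\|_1$, and the norm is $\ell_1$.
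So $\theta=\|\mathbf 1_K\|_\star/K<1$ for some $K$.
As $\phi$ is not constant on $(0,\infty)$, there is $a>0$ with $\phi(\theta a)<\phi(a)$.

Take widths $(1,m,1,\dots,1)$.
Give the first node $p=(1,0,\dots,0)$ and $o=a\mathbf 1_m$, and for the moment let the biases and outgoing weights of the second layer be zero.
Put $t=a\|\mathbf 1_m\|_\star\le am$.
Splitting the first node into $K$ copies changes $P$ by at most
\[
K\phi(1+t/K)-\phi(t)-m\,[\phi(a)-\phi(\theta a)].
\]
Write $\phi(t)=\phi_\infty t+\psi(t)$ with $\phi_\infty=\lim_{t\to\infty}\phi(t)/t$.
The function $\psi$ is non-negative and concave, hence non-decreasing, and $\psi(t)=o(t)$.
The first two terms above are thus at most $K\phi_\infty+K\psi(1+am)=o(m)$ in total.
For large $m$ the change is negative.

The change involves only the first two layers, whose nodes are non-zero, so it is continuous near this parameter.
It is therefore negative on a non-empty open set of minimal networks.
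Splitting preserves $R_n$, which proves the last assertion.
For a target in this set, the compact sets $\mc Q_P$ and $\Hs$ are disjoint, so the estimator is inconsistent.
\end{proof}

In particular, the group bridge penalty $P_q(\alpha)=\sum_i\|w_i\|^q$ is inconsistent for every $0<q<1$.
Unlike group Lasso in Theorem \ref{thm:flat}(a), however, it cannot keep arbitrarily many nodes for a target of given size.
Set
\[
\kappa_q=\Big(\frac{q}{2(1-q)}\Big)^{2/(2-q)} .
\]

\begin{Theorem}
Let $0<q<1$ and $W\ge P_q(\alpha^*)^{1/q}$.
Let $N_\ell$ be the number of non-zero nodes in layer $\ell$ of a network $\beta\in\mc Q_{P_q}$.
\begin{enumerate}
\item[(i)] We have $N_D=H_D^*$ and, for $\ell<D$,
\[
N_\ell\le\kappa_qN_{\ell+1}+\frac{H_\ell^*+\log(1+N_\ell)}{1-q}.
\]
\item[(ii)] For every $m$ there is a target of widths $(1,m)$ such that $N_1\ge\lfloor\kappa_qm\rfloor$ whenever $H_1\ge\lfloor\kappa_qm\rfloor$. So $\kappa_q$ cannot be lowered in (i).
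\end{enumerate}
\label{thm:bridge}
\end{Theorem}

\begin{proof}
(i) By the assumption on $W$, a change that lowers the penalty keeps all penalized parameters in $[-W,W]$.
As in Lemma \ref{lem:two}, $\beta$ has no foreign nodes, and subadditivity of $t^q$ gives $N_D=H_D^*$.

For a non-zero node $k$, put $r_k=\|w_k\|$ and $\omega_k=\frac q2r_k^{q-2}$.
We use the standard quadratic bound $t^q-r_k^q\le\omega_k(t^2-r_k^2)$ for $t\ge0$.
Fix $\ell<D$.
Let $j$ range over the non-zero nodes of layer $\ell+1$, and let $x_{jk}$ be the weight to $j$ from node $k$ of layer $\ell$.
Define
\[
Z_k=\sum_j\frac{x_{jk}^2}{r_j^2},\qquad\text{so that}\quad\sum_kZ_k\le N_{\ell+1}.
\]

Divide the non-zero nodes of layer $\ell$ into classes: one for the copies of each target node, and one for the constant nodes.
Put $\xi_k=1$ for a copy.
For a constant node, let $\xi_k$ be its value, which is non-zero because the node could otherwise be deleted.
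Add to the constant class a member $0$ that represents the biases, with $\xi_0=1$, $\omega_0=0$, and $x_{j0}$ the bias of $j$.

Within a class, the function depends on the $x_{jk}$ only through the sums $\sum_k\xi_kx_{jk}$.
Hence there are Lagrange multipliers $\Lambda_j$ with
\begin{equation}
(\omega_k+\omega_j)\,x_{jk}=\xi_k\Lambda_j .
\label{eq:lagrange}
\end{equation}
Let $\pi_{jk}$ be proportional to $\xi_k^2/(\omega_k+\omega_j)$, with $\sum_k\pi_{jk}=1$ over the class.
By \eqref{eq:lagrange}, member $k$ supplies the fraction $\pi_{jk}$ of both $\sum_k\xi_kx_{jk}$ and $\sum_k(\omega_k+\omega_j)x_{jk}^2$.

Suppose the class has at least two members.
Delete one of its nodes $i$, and divide the remaining $x_{jk}$ of the class by $1-\pi_{ji}$.
This preserves the function.
The form $\sum_k\omega_k\|w_k\|^2$, summed over all non-zero nodes of $\beta$, rises by at most $\sum_j(\omega_i+\omega_j)x_{ji}^2/(1-\pi_{ji})$.
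Apply the quadratic bound at every node except $i$, and put $\pi_i=\max_j\pi_{ji}$.
Optimality of $\beta$ gives
\[
(1-\pi_i)\Big(1-\frac q2\Big)r_i^q\le\sum_j(\omega_i+\omega_j)x_{ji}^2\le\frac q2\,r_i^q\big(1+Z_i^{1-q/2}\big).
\]
The last step uses $\sum_jx_{ji}^2\le r_i^2$ and H\"older's inequality for $\sum_j|x_{ji}|^q(x_{ji}^2/r_j^2)^{1-q/2}$.
Rearranging, we get $(\kappa_qZ_i)^{1-q/2}\ge1-\pi_i(1-q/2)/(1-q)$.
Since $z^{1-q/2}\le1+(1-q/2)(z-1)$, it follows that
\begin{equation}
1\le\kappa_qZ_i+\frac{\pi_i}{1-q}.
\label{eq:share}
\end{equation}

In a class of $K\ge2$ copies, choose $i$ with the largest $\omega_i$.
Then $\pi_i\le1/K$, and \eqref{eq:lagrange} gives $Z_k\ge Z_i$ throughout the class.
So $K\le\kappa_q\sum_kZ_k+1/(1-q)$, which also holds for $K=1$.

In the constant class, order the members so that $0=\omega_0<\omega_1\le\dots\le\omega_K$, and put $S_i=\sum_{k=0}^i\xi_k^2$.
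For $i\ge1$ we have $\pi_i\le\xi_i^2/S_i\le\log(S_i/S_{i-1})$.
Summing \eqref{eq:share} gives $K\le\kappa_q\sum_{i\ge1}Z_i+\log(1+K)/(1-q)$.
Adding over the classes proves (i).

(ii) Let $K=\lfloor\kappa_qm\rfloor$; we may assume $K\ge2$.
Take $A_{j1}=1$ for all $j$, and let the other parameters be small and such that the target is minimal.
The function
\[
\Phi(z)=m^{q/2-1}z^{1-q}+z^{-q/2}
\]
is strictly decreasing on $(0,\kappa_qm]$.
As the small parameters tend to zero, the penalty of the splitting into $K$ copies tends to $m\Phi(K)$.
Fix them so that this penalty is below $m\Phi(K-1)$.

Suppose a network in $\mc Q$ has fewer than $K$ copies of the first-layer node.
Choose one copy of each second-layer node $j$, and let $x_{jk}$ be its weights from the first-layer copies.
By Lemma \ref{lem:copies}, $\sum_kx_{jk}=1$.
So $\nu_j=1/\sum_kx_{jk}^2\le K-1$, and H\"older's inequality gives $\sum_k|x_{jk}|^q\ge\nu_j^{1-q}$.
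By the power mean inequality, the penalty is at least
\[
\sum_k\Big(\sum_jx_{jk}^2\Big)^{q/2}+\sum_j\nu_j^{-q/2}
\ge m^{q/2-1}\sum_{j,k}|x_{jk}|^q+\sum_j\nu_j^{-q/2}
\ge\sum_j\Phi(\nu_j)\ge m\Phi(K-1).
\]
The network is therefore not in $\mc Q_{P_q}$.
\end{proof}

For $q<2/3$ we have $\kappa_q<1$.
Sum (i) over the layers, and use $D\le H^*$ and $\log(1+N)\le\eta N+C_\eta$ with $\eta$ small.
This gives $\sum_\ell N_\ell\le C(q)H^*$, where $C(q)$ depends on neither the depth nor the weights.

\section{Illustration}

The numbers in this section come from the formulas above, and no training is involved.
An instance of Theorem \ref{thm:flat}(b) with three inputs is
\[
f_{\alpha^*}(x)=\frac12\sum_{e_2,e_3\in\{-1,1\}}\tanh\big(\tanh x_1+e_2\tanh x_2+e_3\tanh x_3\big).
\]
Its non-zero weights are $\pm1$ and $1/2$, so the failure is not caused by weak or nearly identical nodes.
The table evaluates \eqref{eq:flat} for several splittings, together with the adaptive penalty for $\gamma=2$ and $\beta\in\mc Q_L$.

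\begin{center}
\begin{tabular}{cccc}
\toprule
$(K_1,K_2,K_3)$ & Hidden nodes & $L$ & $M_\beta$\\
\midrule
$(1,1,1)$ & 7 & 13.92 & 7.47\\
$(2,1,1)$ & 8 & 13.93 & 7.44\\
$(2,2,1)$ & 9 & 13.89 & 7.38\\
$(2,2,2)$ & 10 & \textbf{13.78} & \textbf{7.27}\\
$(3,3,3)$ & 13 & 15.29 & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

Both steps prefer ten nodes to seven, and the adaptive step does so by the larger margin.

For Gaussian targets with $d=5$, the input dimension simulated in \cite{ho}, we have $\mu_-\approx0.597$ and $\mu_+\approx1.750$.
Group Lasso then keeps about $0.40\,m^{7/5}$ nodes for large $m$, where $2m$ suffice.

\section{Discussion and Conclusion}

The consistency theorems of Ho and Dinh hold at the largest possible depth.
With a second hidden layer, both fail for typical targets, even with unlimited data and exact optimization.
Among the penalties of Theorem \ref{thm:all}, only those built on the $\ell_1$ norm or the node count select a minimal network in general.

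The choice of groups matters.
The negative half of Theorem \ref{thm:all} also holds for groups of incoming weights and biases, as used in \cite{murray,alvarez}, because the cost of the copies in its proof is then the constant $(K-1)\phi(1)$.
It does not apply to group Lasso on outgoing weights alone \cite{scardapane}, which splitting cannot lower.

Our results concern global minimizers, with the sample size tending to infinity for a fixed target.
The lower bounds apply to the estimators themselves.
The upper bounds apply to their limits, and do not count nodes whose norms tend to zero.
For Gaussian targets we have treated only $\gamma\le2$.
Theorem \ref{thm:flat}(c) suggests that the failure continues for all $\gamma<5$, but we have not proved this.

\end{document}
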